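# Sharp Limits of Linear Regulator-Based Synchronization and a Secant Criterion for Positive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the largest Laplacian eigenvalue ratio for which the Linear Regulator protocol is guaranteed to synchronize identical agents. The agents are assumed stabilizable within the input bound and have Metzler margin $\alpha>1$. On fixed undirected graphs the ratio is $\alpha$ for arbitrary input matrices, $2\alpha-1$ for nonnegative ones, and $\alpha+(\alpha-1)\sec^n(\pi/n)$ for one nonnegative input and $n\ge3$ states. Under arbitrary switching the three values become $1$, $2\alpha-1$ and $\alpha+(\alpha-1)\frac{n+1}{n-1}$. Beyond each value, an agent is constructed that no static gain within the input bound synchronizes on the whole graph family. The exact eigenvalue regions for directed graphs are also found. The main tool is an extension of the secant criterion from cascades to all single-input single-output positive systems with $n$ states.

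## I. Introduction

### A. Motivation

A synchronizing gain must stabilize the agent after multiplication by each nonzero Laplacian eigenvalue. Its gain margin therefore decides on which graphs it can be used. Riccati-based designs have an infinite upward margin [3]. Gurpegui, Jeeninga, Tegling and Rantzer [1] proposed a counterpart for positive agents, based on the Linear Regulator (LR) [2], which is computed by linear programming and respects a proportional input bound. They guarantee synchronization on undirected graphs with nonzero eigenvalues in $[\beta,\gamma]$ when
$$\gamma/\beta\le\alpha. \tag{1}$$
Here $\alpha$ is the factor by which the input bound can be enlarged while all admissible closed loops stay Metzler. They leave directed graphs for future work.

This paper finds exactly how far (1) can be relaxed. Table I gives the answer. In the first two rows the dimensions of the agent are unrestricted.

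*Table I. Largest guaranteed ratio $\gamma/\beta$ for $\alpha>1$, with $\sec^2(\pi/2)=\infty$.*

| Agents | Fixed undirected graph | Switching undirected graphs |
|---|---|---|
| Any input matrix $B$ | $\alpha$ | $1$ |
| $B\ge0$ | $2\alpha-1$ | $2\alpha-1$ |
| $B\ge0$, one input, $n\ge2$ states | $\alpha+(\alpha-1)\sec^n(\pi/n)$ | $\alpha+(\alpha-1)\frac{n+1}{n-1}$ |

The closest work on positive consensus is by Valcher and Zorzan [4]. For single-input agents they give exact conditions in special cases, and sufficient conditions based on robust stability. Sufficiency in the second row of Table I is a stability radius argument of that kind [5] and is not claimed as new. Sufficiency of the entry $\alpha$ is the result of [1].

The constant $\sec^n(\pi/n)$ comes from the secant criterion of Tyson and Othmer [6] and Thron [7] for negative feedback around a chain of first-order stages. The extensions known to us require a Hessenberg structure with real open-loop poles [7], or a decomposition into blocks with known gain and phase properties [8]–[10]. We show that positivity alone is enough. The proof adapts the polygon method of Dmitriev and Dynkin [11], which O'Cinneide applied to phase-type distributions [12].

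The contributions are: (i) A secant criterion for all single-input single-output positive systems (Theorem 4). (ii) The exact eigenvalue regions of the LR-based protocol for the three classes in Table I (Theorem 7). (iii) The thresholds in Table I, with examples that defeat every admissible static gain (Theorem 9). (iv) Among undirected graphs whose algebraic connectivity is below the maximum degree, a characterization of those on which a natural linear program decides single-input positive consensus (Theorem 10).

## II. Model Description

### A. Notation

Inequalities and absolute values of real matrices are entrywise, and $\|\cdot\|$ is the Euclidean or induced norm. The unit vectors are $e_j$, the all-ones vector is $\mathbf 1$, and the imaginary unit is $\mathrm i$. Arguments lie in $(-\pi,\pi]$. The symbol $z^{1/n}$ denotes the principal root, which has the largest real part among the $n$th roots of $z$.

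### B. Graph Description

Graphs have $N$ nodes, weights $w_{ij}\ge0$ and Laplacian $\mathcal L$. Each graph contains a directed spanning tree, so that zero is a simple eigenvalue of $\mathcal L$. The other eigenvalues are $\lambda_2,\dots,\lambda_N$, in increasing order if the graph is undirected.

The family $\mathbb G_{[\beta,\gamma]}$ consists of the connected undirected graphs with $\beta\le\lambda_2$ and $\lambda_N\le\gamma$. A *switching graph* in this family is a piecewise constant signal with values in $\mathbb G_{[\beta,\gamma]}$ and a fixed node set. Constant signals are included.

### C. Multi-agent Systems

The agents and the static protocol are
$$\dot x_i=Ax_i+Bu_i,\qquad u_i=-K\zeta_i,\qquad \zeta_i=\sum_{j}w_{ij}(x_i-x_j), \tag{2}$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The network *synchronizes* if $x_i-x_j\to0$ for all $i,j$ and all initial states.

Given $E\ge0$, the input bound $|u_i|\le E|\zeta_i|$ of [1] amounts to $|K|\le E$. Such gains are called *admissible*. The pair $(A,B)$ is *$E$-stabilizable* if $A-BK$ is Hurwitz for some admissible $K$.

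Replacing $(\mathcal L,K,E)$ by $(\mathcal L/\beta,\beta K,\beta E)$ leaves the network unchanged. We therefore set $\beta=1$, so that $\gamma$ is the eigenvalue ratio. Our $E$ is then the matrix $\tilde E$ of [1] for $\rho=1/\beta$.

### D. Positive Systems

A matrix $M$ is Metzler if its off-diagonal entries are nonnegative. Three standard facts about such matrices are used [13].

- $M$ is Hurwitz if and only if $Mv<0$ for some $v>0$.
- If $M$ is Hurwitz, then $-M^{-1}\ge0$.
- If $M$ is irreducible, then its spectral abscissa is an eigenvalue with a positive eigenvector.

## III. Preliminaries

**Lemma 1** ([3, Thm. 2.5]). *On a fixed graph, (2) synchronizes if and only if $A-\lambda_iBK$ is Hurwitz for $i=2,\dots,N$.*

### A. LR-based Protocol

Fix $\alpha>1$.

**Definition 1.** The class $\mathcal C$ consists of the agents $(A,B,E)$ for which $A-\alpha|B|E$ is Metzler and $(A,B)$ is $E$-stabilizable. The subclass $\mathcal C^+$ has $B\ge0$. For $n\ge2$, the subclass $\mathcal C_n^+$ has $B\ge0$, one input and $n$ states.

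**Lemma 2** ([1], [2]). *Let $(A,B,E)\in\mathcal C$ and let $s>0$ be a cost vector. The equation $A^\top p=E^\top|B^\top p|-s$ has a solution $p\ge0$. The gain*
$$K=\operatorname{diag}(\operatorname{sign}(B^\top p))E \tag{3}$$
*makes $A-\lambda BK$ Hurwitz for all $\lambda\in[1,\alpha]$.*

The *LR-based protocol* is (2) with the gain (3). Since $A-BK$ is Metzler and $(A-BK)^\top p=-s<0$, no entry of $p$ vanishes. Hence, for $B\ge0$,
$$BK=BE,\qquad p>0,\qquad p^\top(A-BE)<0. \tag{4}$$

### B. The Secant Region

For $n\ge2$, define
$$\Omega_n=\{z:\operatorname{Re}z^{1/n}\le1\},\qquad \Gamma_n=\{re^{\mathrm i\theta}:|\theta|\le\pi,\ 0\le r\le\cos^n(\theta/n)\}.$$
Both sets are star-shaped about $0$. A real $z$ lies in $\Omega_n$ exactly when $-\sec^n(\pi/n)\le z\le1$. For $z\ne0$,
$$1/z\in\Gamma_n\iff\operatorname{Re}z^{1/n}\ge1. \tag{5}$$
Let $\mathbb D$ be the closed disk with diameter $[0,1]$. A point $w\neq0$ belongs to $\mathbb D$ exactly when $\operatorname{Re}(1/w)\ge1$.

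**Lemma 3.** *Let $n\ge2$.*

*(a) A product of at most $n$ points of $\mathbb D$ lies in $\Gamma_n$.*

*(b) The parts of $\Gamma_n$ in the closed upper and lower half-planes are each convex.*

*(c) For $\kappa>-1$, the closed disk with diameter $[-\kappa,1]$ lies in $\Omega_n$ if and only if $\kappa\le\frac{n+1}{n-1}$.*

*Proof.* (a) Pad the product with factors $1$, and assume that no factor is zero. The factors are $r_je^{\mathrm i\theta_j}$ with $|\theta_j|<\pi/2$ and $r_j\le\cos\theta_j$. The argument $\theta$ of the product satisfies $|\theta|\le\sum_j|\theta_j|$. Concavity of $\log\cos$ gives
$$\prod_j r_j\le\cos^n\Big(\frac1n\sum_j|\theta_j|\Big)\le\cos^n(\theta/n).$$

(b) The function $H(\theta)=\sec^n(\theta/n)$ is positive and convex on $(0,\pi)$. The Hessian of $re^{\mathrm i\theta}\mapsto rH(\theta)$ has eigenvalues $0$ and $(H+H'')/r$, so this map is convex on the open upper half-plane. The upper part of $\Gamma_n$ is the closure of its sublevel set at level one. The lower part is the mirror image.

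(c) A point $z\ne1$ is in the disk if and only if $\operatorname{Re}\frac1{z-1}\le-\frac1{1+\kappa}$. The points outside $\Omega_n$ are those of the form $z=w^n$ with $\operatorname{Re}w>1$. For them,
$$\frac1{w^n-1}=\frac1n\sum_{\eta^n=1}\frac1{w/\eta-1}.$$
The term with $\eta=1$ has positive real part. Each other term has real part greater than $-1/2$, because $|w/\eta|>1$. Thus
$$\operatorname{Re}\frac1{w^n-1}>-\frac{n-1}{2n}. \tag{6}$$
For $w=1+\omega^3+\mathrm i\omega$ with $\omega\downarrow0$, these real parts tend to $0$ and $-1/2$, respectively. The bound in (6) is therefore the infimum. So the disk lies in $\Omega_n$ exactly when $1+\kappa\le 2n/(n-1)$. ∎

## IV. Problem Formulation and Main Results

**Problem 1.** For each class in Definition 1, find the Laplacian eigenvalues for which the LR-based protocol is guaranteed to synchronize. Decide whether another admissible static design has a better guarantee.

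**Problem 2.** Determine when positive synchronization can be decided by testing stability at $\lambda_2$ alone.

Both answers rest on the following result.

**Theorem 4** (Secant criterion for positive systems). *Let $M\in\mathbb R^{n\times n}$ be Metzler, with $n\ge2$. Let $b\ge0$ be a column and $k\ge0$ a row such that $M+bk$ is Hurwitz. Then $M+zbk$ is Hurwitz for every $z\in\Omega_n$. In particular, $M-\kappa bk$ is Hurwitz for every real $\kappa$ with $0\le\kappa\le\sec^n(\pi/n)$.*

*Proof.* Multiplying $b$ by a number slightly above one preserves the hypotheses. It is therefore enough to treat $\operatorname{Re}z^{1/n}<1$.

After a positive diagonal similarity, $(M+bk)\mathbf 1<0$. Then $M\mathbf 1<0$, so $M$ is Hurwitz. We may assume $k\ne0$ and rescale $b$ and $k$, keeping their product, so that $k\mathbf 1=1$. Thus
$$M\mathbf 1+b+c=0\qquad\text{for some }c>0.$$

Suppose the claim fails. Moving $z$ along the segment to the origin, we find $z\ne0$ with $\operatorname{Re}z^{1/n}<1$, a real $\omega$ and a vector $x\ne0$ such that $(M+zbk)x=\mathrm i\omega x$. By conjugation, take $\omega\ge0$. Since $M$ is Hurwitz, $kx\ne0$, and we normalize so that $kx=1/z$. By (5), a contradiction follows once $kx\in\Gamma_n$ is shown.

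If $\omega=0$, then $x=-M^{-1}b\ge0$ and $\mathbf 1-x=-M^{-1}c\ge0$. Hence $kx\in[0,1]\subset\Gamma_n$.

Let $\omega>0$. The eigenvalue equation reads
$$\mathrm i\omega x_j=\sum_{l\ne j}M_{jl}(x_l-x_j)+b_j(1-x_j)+c_j(0-x_j). \tag{7}$$
Let $P\subset\mathbb C$ be the convex hull of $0,1,x_1,\dots,x_n$. It contains $kx$. All coefficients on the right of (7) are nonnegative, so for some $\epsilon>0$,
$$(1+\mathrm i\epsilon)x_j\in P,\qquad j=1,\dots,n. \tag{8}$$
Some $x_j$ is nonzero, so $P$ has nonempty interior. By (8), no $x_j$ has maximal modulus in $P$. Hence $1$ is a vertex.

Let $v\notin\{0,1\}$ be a vertex, necessarily one of the $x_j$, and let $v'$ be the next vertex counterclockwise. The polygon lies to the left of the directed line from $v$ to $v'$. Thus (8) gives
$$\operatorname{Im}\frac{\mathrm iv}{v'-v}\ge0,\qquad\text{that is,}\qquad\operatorname{Re}\frac{v'}v\ge1.$$
Consequently $v'\ne0$ and $v/v'\in\mathbb D$. Since $\mathbb D$ is convex and contains $1$, the whole edge $[v,v']$ lies in $v'\mathbb D$.

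Continue counterclockwise from $v$. We cannot meet $0$ before $1$, so we reach $1$ in at most $n$ steps. Multiplying the successive ratios expresses each point of $[v,v']$ as a product of at most $n$ points of $\mathbb D$. By Lemma 3(a), this edge lies in $\Gamma_n$. In particular, all vertices of $P$ do.

Every remaining edge starts at $0$ or $1$. Its endpoints are therefore in a common half of $\Gamma_n$, and Lemma 3(b) applies. So $\partial P\subset\Gamma_n$. Since $\Gamma_n$ is star-shaped about $0\in P$, it follows that $P\subset\Gamma_n$. ∎

**Remark 1.** In frequency terms, a stable positive system with $n$ states and transfer function $G(\mu)=k(\mu I-M)^{-1}b$, $G(0)=1$, has its Nyquist curve in $\Gamma_n$. With (6), this gives $\operatorname{Re}\frac{1+G(\mathrm i\omega)}{1-G(\mathrm i\omega)}\ge\frac1n$ for $\omega\neq0$. The limit $\omega\to0$ is the theorem of Aldous and Shepp [14] that a phase-type distribution of order $n$ has squared coefficient of variation at least $1/n$.

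The negative results use agents that leave almost no freedom in the choice of gain.

**Definition 2.** A triple $(A_0,B,E)$ with $E\ge0$ is *critical* if $A_0-\alpha|B|E$ is Metzler, $\mathbf 1^\top B>0$, and $Q=A_0-BE$ is irreducible with $\mathbf 1^\top Q=0$. We write $A_\epsilon=A_0-\epsilon I$.

**Lemma 5.** *For a critical triple, $(A_\epsilon,B,E)\in\mathcal C$ for all $\epsilon>0$. If admissible gains $K_\epsilon$ make $A_\epsilon-BK_\epsilon$ Hurwitz along a sequence $\epsilon\downarrow0$, then $K_\epsilon\to E$.*

*Proof.* The matrix $A_\epsilon-BE$ is Metzler with negative column sums, which proves the first claim.

Let $K_0$ be a limit point of $K_\epsilon$. Off the diagonal, $|B|E\le A_0/\alpha$, and hence
$$A_0-BK_0\ge(1-1/\alpha)A_0,\qquad Q\le(1+1/\alpha)A_0$$
in those entries. So $A_0-BK_0$ is Metzler and irreducible. Its spectral abscissa $\mu$ is nonpositive by continuity, and has an eigenvector $v>0$. Then
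$$0\ge\mu\mathbf 1^\top v=\mathbf 1^\top(A_0-BK_0)v=\mathbf 1^\top B(E-K_0)v.$$
Since $\mathbf 1^\top B>0$ and $E-K_0\ge0$, this forces $K_0=E$. ∎

Put $z(\lambda)=\frac{\alpha-\lambda}{\alpha-1}$. To the classes $\mathcal C$, $\mathcal C^+$ and $\mathcal C_n^+$ we assign, in this order, the regions
$$\mathcal R=[1,\alpha],\qquad\mathcal R^+=\{\lambda:|z(\lambda)|\le1\},\qquad\mathcal R_n^+=\{\lambda:z(\lambda)\in\Omega_n\}.$$

**Lemma 6.** *Take one of the three classes and a complex $\lambda$ outside its region. There is a critical triple with one input and $E=e_1^\top$ such that $(A_\epsilon,B,E)$ is in the class for all $\epsilon>0$, and $A_0-\lambda BE$ has an eigenvalue with positive real part.*

*Proof.* With indices modulo $n$, define the ring
$$Q(r_1,\dots,r_n)=\sum_{j=1}^nr_j(e_{j+1}-e_j)e_j^\top.$$
Its characteristic polynomial is $\prod_j(\mu+r_j)-\prod_jr_j$. In each case below, $E=e_1^\top$ and $A_0=Q+BE$.

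*Class $\mathcal C_n^+$.* Take
$$Q=Q(\alpha-1,\dots,\alpha-1),\qquad B=e_2. \tag{9}$$
The triple is critical. The eigenvalues of $A_0-\lambda BE$ are $(\alpha-1)(w-1)$, where $w^n=z(\lambda)$. One of them has positive real part because $z(\lambda)\notin\Omega_n$.

*Class $\mathcal C^+$.* If $|z|>1$, then $\operatorname{Re}z^{1/n}=1+n^{-1}\ln|z|+O(n^{-2})$ exceeds one for large $n$. So (9) applies.

*Class $\mathcal C$.* A real $\lambda<1$ is covered by the previous case. Otherwise $c=\alpha-\lambda\notin[0,\infty)$, and $\phi=\arg(-c)$ lies in $(-\pi,\pi)$. For $r,\delta>0$, the choice
$$Q=Q(\alpha-1,r,\dots,r),\qquad B=e_2-(1-\delta)e_1 \tag{10}$$
is critical. By continuity it suffices to find an unstable eigenvalue at $\delta=0$, where $A_0-\lambda BE=Q(c,r,\dots,r)$.

Put $\nu=n-1$. The number $\mu=rw/\nu$ is an eigenvalue if
$$-c=\frac r\nu h_\nu(w),\qquad h_\nu(w)=\frac{w}{1-(1+w/\nu)^{-\nu}}.$$
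As $\nu\to\infty$, $h_\nu$ converges to $h(w)=w/(1-e^{-w})$ locally uniformly on $|w|<2\pi$, the singularity at zero being removable. For $|\omega|<2\pi$ we have $\arg h(\mathrm i\omega)=\omega/2$, which crosses $\phi$ at $\omega=2\phi$. For small $\eta>0$ and large $\nu$, the intermediate value theorem therefore gives $w=\eta+\mathrm i\omega$ with $\arg h_\nu(w)=\phi$. With $r=\nu|c|/|h_\nu(w)|$, the number $\mu$ is an eigenvalue, and $\operatorname{Re}\mu>0$. ∎

**Theorem 7** (Exact eigenvalue regions). *Take one of the three classes and a fixed directed or undirected graph containing a spanning tree.*

*(a) If $\lambda_2,\dots,\lambda_N$ lie in the region of the class, the LR-based protocol synchronizes every agent in the class.*

*(b) If one of these eigenvalues equals $1$ and another lies outside the region, the class contains an agent that no admissible gain synchronizes on this graph.*

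*Proof.* (a) By Lemma 1, we must show that $A-\lambda BK$ is Hurwitz throughout the region. For $\mathcal C$ this is Lemma 2. For $B\ge0$, set $M=A-\alpha BE$. By (4),
$$A-\lambda BK=M+z(\lambda)(\alpha-1)BE,$$
and $M+(\alpha-1)BE=A-BE$ is Hurwitz. Theorem 4 settles $\mathcal C_n^+$.

For $\mathcal C^+$, consider more generally vectors $y^1,\dots,y^n$ that satisfy
$$\dot y^j=\sum_lM_{jl}y^l+\sum_l(BE)_{jl}\Delta(t)y^l,\qquad\|\Delta(t)\|\le\alpha-1. \tag{11}$$
Since $M$ is Metzler and $BE\ge0$, the upper right derivative of $\|y^j\|$ is at most $\sum_l(A-BE)_{jl}\|y^l\|$. By (4), $\sum_jp_j\|y^j\|$ decays exponentially. The claim is the case of complex scalars $y^j$ and $\Delta=\alpha-\lambda$.

(b) Let $\lambda$ be the eigenvalue outside the region, and take the triple of Lemma 6. Suppose that admissible gains $K_\epsilon$ synchronize $(A_\epsilon,B,E)$ along a sequence $\epsilon\downarrow0$. Stability at the eigenvalue $1$ and Lemma 5 give $K_\epsilon\to E$. Then the Hurwitz matrices $A_\epsilon-\lambda BK_\epsilon$ converge to a matrix with an eigenvalue in the open right half-plane, which is impossible. So every sufficiently small $\epsilon>0$ gives the required agent. ∎

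## V. Graph Families with Sharp Eigenvalue Bounds

Let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp$. The disagreement $y=(U^\top\otimes I)x$ obeys
$$\dot y=(I\otimes A-\hat{\mathcal L}(t)\otimes BK)y,\qquad\hat{\mathcal L}=U^\top\mathcal LU, \tag{12}$$
and synchronization means $y\to0$.

Let $\mathbb D_\gamma$ be the closed disk with diameter $[1,\gamma]$. The next lemma shows that, for single-input agents, switching among undirected graphs can imitate any complex eigenvalue in this disk.

**Lemma 8.** *Let $m=1$, and suppose that $A-\lambda BK$ has an eigenvalue with positive real part for some $\lambda\in\mathbb D_\gamma$. Then there is a periodic switching graph in $\mathbb G_{[1,\gamma]}$ for which the monodromy matrix of (12) has spectral radius greater than one.*

*Proof.* Write $\lambda=1+r+re^{\mathrm i\phi}$ with $0\le r\le(\gamma-1)/2$. Label $N\ge3$ nodes by the integers modulo $N$, and put $\theta_j=2\pi j/N$. Let $\Pi_h$ be the permutation matrix of the reflection $j\mapsto h-j$, and define
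$$\mathcal L_h=I-\tfrac1N\mathbf 1\mathbf 1^\top+r(I-\Pi_h). \tag{13}$$
This is the Laplacian of a complete graph plus a matching. Its nonzero eigenvalues are $1$ and $1+2r$, so the graph belongs to $\mathbb G_{[1,\gamma]}$.

Consider states $x_j=\operatorname{Re}(\xi e^{-\mathrm i\theta_j})$ with $\xi\in\mathbb C^n$. They sum to zero and determine $\xi$. The reflection acts on them by $\xi\mapsto e^{\mathrm i\theta_h}\bar\xi$. They therefore form an invariant subspace of the disagreement dynamics, on which
$$\dot\xi=A\xi-BK\big((1+r)\xi-re^{\mathrm i\theta(t)}\bar\xi\big),\qquad\theta(t)=\theta_{h(t)}. \tag{14}$$

Let $(A-\lambda BK)v=(\sigma+\mathrm i\omega)v$ with $v\neq0$ and $\sigma>0$. Rotate $v$ so that the scalar $Kv$ is real. For the moment, allow the continuous angle $\theta(t)=\pi+\phi+2\omega t$. The function $\xi=e^{(\sigma+\mathrm i\omega)t}v$ satisfies
$$-e^{\mathrm i\theta(t)}K\bar\xi=e^{\mathrm i\phi}K\xi,$$
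and so it solves (14). This real-linear equation is periodic, with any period if $\omega=0$. It has an exponentially growing solution, so its monodromy matrix has spectral radius above one.

Now round $\theta(t)$ down to a multiple of $2\pi/N$. This preserves the period and changes the coefficients of (14) by $O(1/N)$, uniformly in time. For large $N$ the spectral radius stays above one. ∎

**Theorem 9** (Exact eigenvalue ratios). *Take one of the classes $\mathcal C,\mathcal C^+,\mathcal C_n^+$, and consider either fixed or switching graphs in $\mathbb G_{[1,\gamma]}$. Let $\gamma^*$ be the corresponding entry of Table I.*

*(a) If $\gamma\le\gamma^*$, the LR-based protocol synchronizes every agent in the class on all these graphs.*

*(b) If $\gamma>\gamma^*$, the class contains an agent for which no admissible gain achieves synchronization on all these graphs.*

*Proof.* *Fixed graphs.* The interval $[1,\gamma]$ lies in the region of the class exactly when $\gamma\le\gamma^*$. Part (a) follows from Theorem 7(a). Part (b) follows from Theorem 7(b), applied to (13) with $r=(\gamma-1)/2$.

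*Switching graphs.* The case $\gamma=1$ has $\hat{\mathcal L}\equiv I$ and follows from Lemma 2. Let $\gamma>1$. The disk $\mathbb D_\gamma$ lies in the region of the class exactly when $\gamma\le\gamma^*$. This is immediate for $\mathcal R$ and $\mathcal R^+$. For $\mathcal R_n^+$ it is Lemma 3(c) with $\kappa=(\gamma-\alpha)/(\alpha-1)$.

To prove (a) for $\mathcal C^+$, group the coordinates of (12) by state index. This gives (11) with $\Delta=\alpha I-\hat{\mathcal L}$, whose norm is at most $\alpha-1$.

For $\mathcal C_n^+$, set $r=(\gamma-1)/2$ and $A_c=A-(1+r)BK$. The matrix $A_c-\eta BK$ is Hurwitz for every complex $|\eta|\le r$. Hence $G(\mu)=K(\mu I-A_c)^{-1}B$ satisfies $1+\eta G(\mathrm i\omega)\ne0$ for all such $\eta$ and all real $\omega$. Thus $r\|G\|_\infty<1$, and the bounded real lemma [15] provides a positive definite $X$ with
$$A_c^\top X+XA_c+XBB^\top X+r^2K^\top K\prec0.$$
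Let $\Delta=\hat{\mathcal L}-(1+r)I$, so that $\|\Delta\|\le r$. Then
$$-2y^\top(\Delta\otimes XBK)y\le\|(I\otimes B^\top X)y\|^2+r^2\|(I\otimes K)y\|^2.$$
It follows that $y^\top(I\otimes X)y$ decays exponentially along (12).

To prove (b), choose $\lambda\in\mathbb D_\gamma$ outside the region and take the triple of Lemma 6. Lemma 8, applied to $A_0$ and $K=E$, gives a periodic switching graph whose monodromy matrix has spectral radius above one. This persists for all $(A,K)$ near $(A_0,E)$. A gain that works for the whole family also works on the constant graph (13) with $r=0$, so it makes $A_\epsilon-BK$ Hurwitz. For small $\epsilon$, Lemma 5 places $(A_\epsilon,K)$ near $(A_0,E)$. The gain then fails on the switching graph. ∎

**Remark 2.** The first two fixed-graph thresholds are already sharp with two states. For real $\lambda>\alpha$, use (10) with $n=2$ and $r<\lambda-\alpha$. At $\delta=0$ there is an eigenvalue $\lambda-\alpha-r>0$. For $\lambda>2\alpha-1$, use the critical triple
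$$B=I_2,\qquad E=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad A_0=\alpha E-(\alpha-1)I_2,$$
which gives the eigenvalue $\lambda-2\alpha+1>0$. A second input thus removes the entire secant improvement.

**Remark 3.** Theorem 9(b) remains true if each agent has its own admissible static gain. In the examples these gains are $\kappa_iE$ with $|\kappa_i|\le1$. On the graph (13) with $r=0$, synchronization requires $A_\epsilon-\kappa BE$ to be Hurwitz for each eigenvalue $\kappa$ of $U^\top\operatorname{diag}(\kappa_i)U$. By Lemma 5 these eigenvalues tend to one as $\epsilon\downarrow0$. Their mean is $\frac1N\sum_i\kappa_i$. So for fixed $N$ every $\kappa_i$ tends to one, and the same continuity argument applies.

We now turn to Problem 2, where no input bound is imposed. Let the graph be fixed and undirected, with $d=\max_i\mathcal L_{ii}$. Let $A$ be Metzler and let $B\ge0$ be a nonzero column. The network is positive exactly when $I\otimes A-\mathcal L\otimes BK$ is Metzler, that is, when $K\ge0$ and $A-dBK$ is Metzler. The *positive consensus problem* [4] asks for such a gain that also synchronizes.

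Assume $\lambda_2<d$. Under the substitution $K_j=q_j/v_j$, a positivity-preserving gain with $A-\lambda_2BK$ Hurwitz exists if and only if the linear program
$$v\ge\mathbf 1,\quad q\ge0,\quad Av-\lambda_2B\mathbf 1^\top q\le-\mathbf 1,\quad dB_iq_j\le A_{ij}v_j\ \ (i\ne j) \tag{15}$$
is feasible. So (15) is necessary for positive consensus.

**Theorem 10.** *Fix $n\ge3$ and a connected undirected graph with $\lambda_2<d$. Feasibility of (15) is sufficient for positive consensus of every single-input positive agent with $n$ states if and only if*
$$\lambda_N-d\le(d-\lambda_2)\sec^n(\pi/n). \tag{16}$$

*Proof.* ($\Longleftarrow$): Take $K$ from (15). Apply Theorem 4 with $M=A-dBK$, $b=(d-\lambda_2)B$ and $k=K$. By (16), every number $(d-\lambda_i)/(d-\lambda_2)$, $i\geq2$, belongs to $\Omega_n$. Hence every $A-\lambda_iBK$ is Hurwitz.

($\Longrightarrow$): Suppose that (16) fails. Scale the weights so that $\lambda_2=1$, and set $\alpha=d$. Then $\lambda_N\notin\mathcal R_n^+$. Use the ring in (9), but with $B=e_2+\delta e_1$ and $A_0=Q+BE$. For small $\delta>0$, the triple is critical and $A_0-\lambda_NBE$ still has an eigenvalue with positive real part. The gain $E$ shows that (15) is feasible for $A_\epsilon$.

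Let $K\ge0$ make $A_\epsilon-dBK$ Metzler. The entry $(2,1)$ gives $K_1\le1$. The entry $(1,2)$ gives $K_2=0$, and the entries $(2,j)$ give $K_j=0$ for $j\ge3$. So every positivity-preserving gain is admissible. By the proof of Theorem 7(b), none of them synchronizes when $\epsilon$ is small. ∎

Since $\lambda_N\le2d$, condition (16) holds whenever $\lambda_2\le(1-\cos^n(\pi/n))d$. For three states this covers every graph with $\lambda_2\le7d/8$.

## VI. Examples

The agent simulated in [1] has
$$A=\begin{bmatrix}-2.21&2.40\\0.43&-0.44\end{bmatrix},\qquad B=\begin{bmatrix}0.27\\0\end{bmatrix},\qquad E=\begin{bmatrix}0.06&0.6\end{bmatrix}.$$
It belongs to $\mathcal C_2^+$ with $\alpha=400/27$. Condition (1) covers fixed graphs with $\gamma$ up to about $14.8$. By Theorem 9, the same gain synchronizes on fixed graphs for every $\gamma$, and under arbitrary switching for $\gamma\le4\alpha-3\approx56.26$. The network is also positive as long as the weighted degrees do not exceed $\alpha$.

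The unweighted cycle on six nodes has $d=2$, $\lambda_2=1$ and $\lambda_N=4$. Condition (16) becomes $\sec^n(\pi/n)\ge2$, which holds exactly for $n\le7$. On this graph, (15) therefore decides single-input positive consensus up to seven states, and fails to do so from eight states on.

For an explicit failure under the input bound, take (9) with $n=8$, $\alpha=2$ and $\epsilon=0.002$, and put $g=(1+\epsilon)^8\approx1.016$. Admissible gains have the form $K=\kappa e_1^\top$. Stability at the eigenvalues $1$ and $4$ requires
$$2-\kappa<g,\qquad 4\kappa-2<g\sec^8(\pi/8).$$
The first inequality forces $\kappa>0.983$ and the second forces $\kappa<0.979$.

## VII. Conclusions

The eigenvalue condition of [1] cannot be improved for input matrices of arbitrary sign. In that generality it also admits no extension to nonreal eigenvalues, or to switching with $\gamma>\beta$. For nonnegative input matrices it can be relaxed, and Table I gives the exact amounts. In every case the LR-based protocol already attains the best guarantee available to a static gain within the input bound.

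The negative results concern static linear gains, and do not address nonlinear or time-varying protocols. Two questions in fixed state dimension remain open: the exact complex region for several nonnegative inputs, and the switching threshold for input matrices of mixed sign.
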